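\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\bx}{\hfill $\Box$}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\HS}{\mathit{HS}}
\newcommand{\Cont}{\mathit{Cont}}
\newcommand{\HC}{\mathrm{HC}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\sepr}{\mathit{sep}}

\begin{document}

\title{Listing Contingency Sets and Endogenous Repairs Without Self-Joins: A Quadratic Algorithm and a Conditional Superlinear Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Listing Contingency Sets Without Self-Joins}
\institute{}
\maketitle

\begin{abstract}
The minimal contingency sets of a cause for a query answer are closely related to the endogenous repairs of the database and to minimal diagnoses. We study the data complexity of listing all of them. For every union of self-join-free conjunctive queries, the $m$ solutions on a database $D$ can be listed in time $|D|^{O(1)}(m+1)^2$. Our main result is that, under the 3-uniform hyperclique hypothesis, the dependence on $m$ cannot be made linear. For a fixed acyclic self-join-free query with five atoms, one of them over an exogenous relation, no algorithm has total time $|D|^{O(1)}(m+1)^{1+o(1)}$, and so none has polynomial delay. The same conditional bound holds for every self-join-free query that contains a pattern we call a 4-claw, and for the minimal hitting-sets of 4-partite 4-uniform hypergraphs. Linear queries, in contrast, admit polynomial delay. Under the hypothesis, this decides polynomial delay for all tree-shaped self-join-free queries except those with exactly three branches.
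\end{abstract}

\section{Introduction}

A user who is surprised by a query result may ask which tuples brought it about, and under which circumstances. Database causality \cite{Meliou} answers both questions. The tuples are divided into {\em endogenous} ones, which may be hypothetically deleted, and {\em exogenous} ones, which may not. An endogenous tuple $t$ is a {\em cause} if the result comes to depend on $t$ once some set of endogenous tuples, a {\em contingency set}, has been deleted.

Bertossi and Salimi \cite{BS} showed that a cause together with a minimal contingency set can be read in three other ways: as the set of tuples deleted by a database repair \cite{ABC,CM}, as a minimal diagnosis \cite{Reiter}, and as a minimal hitting-set of a hypergraph with edges of bounded size. They used this to analyze responsibility, which depends only on a smallest contingency set. Their passage from causes to repairs, however, needs {\em all} minimal contingency sets. They observed that there can be exponentially many, and pointed to hitting-set algorithms for computing them \cite[Secs.~4.2, 4.3]{BS}.

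When the output is large, the natural question is how much each solution costs. The usual goal is {\em polynomial delay}, that is, polynomial time between consecutive solutions. It is achieved for graphs \cite{JYP}, and hence for repairs under functional dependencies (see \cite{KLP} for the enumeration of repairs). For hypergraphs of rank $r$, i.e. with edges of size at most $r$, the $m$ minimal hitting-sets can be listed in time polynomial in the input and in $m$, with an exponent of $m$ that grows with $r$ \cite{EG}; see \cite{Schirneck} for a recent account.

Lower bounds have appeared only recently. Kobayashi, Kurita and Wasa \cite{KKW} proved that, under the exponential time hypothesis (ETH), no output-polynomial algorithm exists for unbounded rank. Mary \cite{Mary} proved that, under ETH, no algorithm that works uniformly for all ranks $r$ has an exponent $o(r)$ in $m$, and also studied fixed ranks under the strong form of ETH. These are the results closest to ours.

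Those results concern arbitrary hypergraphs. To represent an arbitrary hypergraph of rank $r$ one uses a query that joins the relation of vertices with itself $r$ times. Most of what is known about the complexity of causality, on the other hand, is about {\em self-join-free} queries \cite{Meliou,FGIM}. Their hypergraphs are {\em partite}: an edge has at most one tuple from each relation. We show that this restriction stops the growth of the exponent, and that it is nevertheless not enough for polynomial delay. More precisely, our results, all in data complexity, are the following.

\vspace{1mm}
\noindent 1. \ For every union of self-join-free conjunctive queries, the first $i$ minimal contingency sets, endogenous repairs or minimal diagnoses can be listed in time $|D|^{O(1)}i^2$. If each disjunct uses each predicate at most $\sigma$ times, the exponent of $i$ is $\sigma+1$, however many atoms there are (Theorem~\ref{thm:upper}).

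\vspace{1mm}
\noindent 2. \ Assume the 3-uniform hyperclique hypothesis \cite{LVW}. Then for the query
\begin{equation}\label{eq:star}
\exists \bar{x}\,\big(A_1(x_1)\wedge A_2(x_2)\wedge A_3(x_3)\wedge A_4(x_4)\wedge E(x_1,x_2,x_3,x_4)\big),
\end{equation}
with $E$ exogenous, none of these three kinds of objects can be listed with polynomial delay, or even in total time $|D|^{O(1)}(m+1)^{1+o(1)}$. The same holds for every self-join-free conjunctive query with a {\em 4-claw} (Theorem~\ref{thm:lower}). This is our main result.

\vspace{1mm}
\noindent 3. \ The {\em linear} queries of \cite{Meliou} admit polynomial delay (Proposition~\ref{prop:linear}). Consequently, a tree-shaped self-join-free query admits polynomial delay if it has at most two branches and, under the hypothesis, does not if it has four or more (Corollary~\ref{cor:tree}). We do not obtain a complete dichotomy. Three branches, and cyclic queries without a 4-claw, remain open.

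\vspace{2mm}
The lower bound follows a strategy that goes back to \cite{LLR} and also underlies \cite{KKW,Mary}: one builds instances that have few solutions unless a hard problem has a positive answer. Our solutions describe attempts at finding a hyperclique. Failed attempts are made to forget part of what they chose, so that many of them collapse into one solution. The difficulty is that, in a partite hypergraph, two different ways of forgetting can be merged into a solution that forgets nothing. This merging is also what makes the quadratic algorithm work. We overcome it by cutting every value into many coordinates and, with the isolation idea of Valiant and Vazirani \cite{VV}, arranging that enough coordinates have exactly one way of forgetting.

Section~\ref{sec:prel} fixes the terminology. Section~\ref{sec:alg} presents the algorithms. Section~\ref{sec:red} contains the reduction from hypercliques, and Section~\ref{sec:compl} derives the lower bounds for queries. Section~\ref{sec:disc} discusses consequences and open problems.

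\section{Preliminaries}\label{sec:prel}

A database instance $D$ is a finite set of ground atoms, called tuples. It is partitioned into endogenous and exogenous tuples, $D=D^n\cup D^x$, and the partition is part of the input. A {\em boolean conjunctive query} (BCQ) is an existentially closed conjunction of relational atoms; we do not use built-in predicates. A BCQ is {\em self-join-free} if no predicate occurs twice in it. A {\em match} of a union of BCQs (UBCQ) in $D$ is a valuation that sends all atoms of one disjunct into $D$. We write $[k]$ for $\{1,\ldots,k\}$. Logarithms are binary.

\subsection{Contingency sets and hitting-sets}

For a UBCQ $\Q$ and $t\in D^n$, a set $\Gamma\subseteq D^n$ is a {\em contingency set} for $t$ if $D\smallsetminus\Gamma\models\Q$ and $D\smallsetminus(\Gamma\cup\{t\})\not\models\Q$. As in \cite{BS}, $\Cont(D,\Q,t)$ is the family of inclusion-minimal contingency sets for $t$.

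A {\em hitting-set} of a hypergraph is a set of vertices that meets every edge. An {\em independent set} is one that includes no edge. The minimal hitting-sets are the complements of the maximal independent sets. A hypergraph is {\em $k$-partite $k$-uniform} if its vertices are divided into parts $V_1,\ldots,V_k$ and every edge has exactly one vertex in each part.

The hypergraph $\G(D,\Q)$ has vertex set $D^n$ and, for each match, an edge formed by the endogenous tuples that the match uses. We denote the family of its minimal hitting-sets by $\HS(D,\Q)$.

\begin{example}\label{ex:one}
Let $\Q$ be $\exists xyz(A(x)\wedge B(y)\wedge C(z)\wedge E(x,y,z))$, with
\[
D^n=\{A(a_1),A(a_2),B(b_1),B(b_2),C(c)\}
\]
and $D^x=\{E(a_1,b_1,c),E(a_2,b_2,c)\}$. The edges are $\{A(a_i),B(b_i),C(c)\}$ for $i=1,2$. There are five minimal hitting-sets, and $\Cont(D,\Q,A(a_1))$ consists of $\{A(a_2)\}$ and $\{B(b_2)\}$. \bx
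\end{example}

\subsection{Repairs and diagnoses}

The negation of a UBCQ $\Q$ is a set of denial constraints. An {\em endogenous repair} of $D$ is a maximal subset of $D$ that includes $D^x$ and satisfies those constraints \cite[Sec.~7.3]{BS}. Thus the endogenous repairs are the sets $D\smallsetminus Z$ with $Z\in\HS(D,\Q)$. For $D^x=\emptyset$ they are the usual subset repairs. The members of $\HS(D,\Q)$ are also the minimal diagnoses of the diagnosis problem associated with $D$ and $\Q$ in \cite[Sec.~5]{BS}. Our results about $\HS$ are therefore results about both notions.

\subsection{Complexity notions}

The query is always fixed. An algorithm lists a family {\em in time} $T(|D|,i)$ if it never repeats a member and, for every $i\geq1$, within $T(|D|,i)$ steps it has either produced $i$ members, or produced all of them and halted. We write $m$ for the size of the family. An algorithm has {\em polynomial delay} if the time before the first output, between outputs, and after the last output is polynomial in $|D|$. Its total time is then $|D|^{O(1)}(m+1)$.

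A hypergraph is $h$-uniform if all its edges have size $h$. A {\em $K$-hyperclique} in it is a set of $K$ vertices all of whose $h$-subsets are edges. For $h\geq3$, the {\em $h$-uniform hyperclique hypothesis} \cite{LVW} is the following statement about the word RAM.

\begin{quote}
$\HC_h$: \ There are no $K>h$ and $\varepsilon>0$ such that $K$-hypercliques in $h$-uniform hypergraphs with $n$ vertices can be detected in time $O(n^{K-\varepsilon})$.
\end{quote}

\noindent A failure of $\HC_3$ would give an exponential improvement over exhaustive search for Max-3-SAT \cite{LVW}.

\section{Contingency Sets From Repairs}\label{sec:alg}

In this section we give algorithms for listing $\HS(D,\Q)$. A tuple may have far fewer minimal contingency sets than the database has repairs, so we cannot obtain the former by filtering the latter. The following lemma provides the transfer.

\begin{lemma}\label{lem:transfer}
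Let $\Q$ be a UBCQ and $b\geq1$. If $\HS(D,\Q)$ can be listed in time $|D|^{O(1)}i^b$, or with polynomial delay, then so can $\Cont(D,\Q,t)$.
\end{lemma}

\begin{proof}
A set $\Gamma$ is in $\Cont(D,\Q,t)$ iff it is in $\HS(D\smallsetminus\{t\},\Q)$ and is disjoint from some edge $e$ of $\G(D,\Q)$. Such an edge contains $t$. For each edge $e\ni t$, let $D_e$ be $D\smallsetminus\{t\}$ with the tuples of $e\smallsetminus\{t\}$ made exogenous. Then
\[
\Cont(D,\Q,t)=\bigcup_{e\ni t}\HS(D_e,\Q).
\]
Run the polynomially many enumerations in rounds. In round $i$, each one that has not halted runs until it produces its $i$th set or halts. Sets not seen before, as recorded in a trie, are put in a queue. If some enumeration produced an $i$th set, then at least $i$ different sets have entered the queue, and we remove and output one. Otherwise all enumerations have halted, and we output the rest of the queue. Both kinds of time bound are preserved up to a polynomial factor. \bx
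\end{proof}

\subsection{Merging repairs}

New repairs can be obtained by merging known ones. The operation below refines the one behind the classical algorithm for bounded rank \cite{EG}. For $\sigma=1$ it is akin to the joins of triadic concept analysis \cite{LW}.

\begin{theorem}\label{thm:upper}
Let $\Q$ be a UBCQ in which each disjunct uses each predicate at most $\sigma\geq1$ times. Then $\HS(D,\Q)$ and $\Cont(D,\Q,t)$ can be listed in time $|D|^{O(1)}i^{\sigma+1}$. For unions of self-join-free BCQs, the time is $|D|^{O(1)}i^2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer} it suffices to list the maximal independent sets of $\G(D,\Q)$. If there is an empty edge, there are none. Otherwise, divide $D^n$ into classes $V_1,\ldots,V_k$ according to predicate. An edge has at most $\sigma$ vertices in each class. For an independent set $X$, let $\ext(X)$ be a maximal independent superset, computed greedily.

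The {\em $j$-merge} of independent sets $F_0,\ldots,F_\sigma$ consists of the vertices that lie in all of them, together with the vertices of $V_j$ that lie in all but one. It is independent. Indeed, suppose it includes an edge. Each of the at most $\sigma$ vertices of that edge in $V_j$ is missing from at most one $F_l$, and its other vertices are missing from none. So some $F_l$ includes the edge, a contradiction.

Call an independent set a {\em seed} if it has at most $\sigma$ vertices in each class. Let $\mathcal{F}$ be the least family that contains $\ext(X)$ whenever $X$ is a seed or a merge of members of $\mathcal{F}$. We claim that every independent set $W$ is included in a member of $\mathcal{F}$, and argue by induction on $|W|$. This is clear for seeds. Any other $W$ has distinct vertices $u_0,\ldots,u_\sigma$ in some class $V_j$. By induction there are $F_l\in\mathcal{F}$ with $W\smallsetminus\{u_l\}\subseteq F_l$, and their $j$-merge includes $W$. This proves the claim, so $\mathcal{F}$ is the family of all maximal independent sets.

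The algorithm first extends the polynomially many seeds. It then processes each $(\sigma+1)$-tuple of sets already found, once, in order of the latest set in the tuple. It extends the $k$ merges of the tuple and outputs the results that are new. As long as fewer than $i$ sets have been output, at most $i^{\sigma+1}$ tuples have been processed, each in polynomial time. \bx
\end{proof}

\begin{example}
(ex.~\ref{ex:one} cont.) The sets $\{A(a_1),B(b_2),C(c)\}$ and $\{A(a_2),B(b_1),$ $C(c)\}$ are maximal independent sets. Merging them on relation $A$ gives a third one, $\{A(a_1),A(a_2),C(c)\}$. \bx
\end{example}

\subsection{Linear queries}

A self-join-free BCQ is {\em linear} if its atoms can be ordered so that the atoms containing any given variable are consecutive \cite{Meliou}. The next result combines the network representation of such queries from \cite{Meliou} with a standard way of generating minimal separators \cite{KK,BBC}.

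\begin{proposition}\label{prop:linear}
For a linear query $\Q$, both $\HS(D,\Q)$ and $\Cont(D,\Q,t)$ can be listed with polynomial delay.
\end{proposition}

\begin{proof}
Build a layered digraph whose $l$th layer consists of the tuples that are instances of the $l$th atom. Join tuples in consecutive layers when they agree on the shared variables. Add a source $s$ before the first layer and a sink $s'$ after the last. By linearity, the paths from $s$ to $s'$ correspond to the matches. Eliminate each exogenous node, adding arcs from its predecessors to its successors. If an arc from $s$ to $s'$ appears, $\HS(D,\Q)$ is empty. Otherwise it is the family of minimal {\em separators}, where a separator is a set of inner nodes meeting every path from $s$ to $s'$.

Let $N(X)$ be the set of successors of nodes of $X$ that lie outside $X$. Call $X$ {\em admissible} if $s\in X$, all its nodes are reachable from $s$ inside $X$, and $s'\notin X\cup N(X)$. Then $N(X)$ is a separator, and we let $\sepr(X)$ be a minimal separator included in it, computed greedily. For a minimal separator $Z$, let $R(Z)$ be the set of nodes reachable from $s$ while avoiding $Z$. Minimality gives $Z=N(R(Z))$, so $R(Z)$ determines $Z$.

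Fix a minimal separator $Z^*$ and an admissible $X\subseteq R(Z^*)$. We claim that
\begin{equation}\label{eq:sep}
X\subseteq R(\sepr(X))\subseteq R(Z^*).
\end{equation}
The first inclusion is clear. If the second fails, some $z\in Z^*$ is reachable from $s$ while avoiding $\sepr(X)$. By minimality of $Z^*$, there is a path from $z$ to $s'$ with no other node in $Z^*$, and therefore with no node in $R(Z^*)$. Since $\sepr(X)\subseteq R(Z^*)\cup Z^*$, this path also avoids $\sepr(X)$. So $\sepr(X)$ is not a separator, a contradiction.

Now search breadth-first from $\sepr(\{s\})$, moving from $Z$ to $\sepr(R(Z)\cup\{v\})$ for each $v\in Z$ that makes the argument admissible. If $R(Z)\subsetneq R(Z^*)$, then $Z$ has a node $v$ in $R(Z^*)$. The move for $v$ is allowed and, by (\ref{eq:sep}), enlarges $R(Z)$ within $R(Z^*)$. Hence the search reaches $Z^*$. Outputting each separator when it leaves the search queue gives polynomial delay, and Lemma~\ref{lem:transfer} completes the proof. \bx
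\end{proof}

\section{Hypercliques From Partite Hitting-Sets}\label{sec:red}

In this section we prove the following unconditional statement. Only $h\geq3$ is needed for the main theorem. The case $h=2$ is used in Section~\ref{sec:three}.

\begin{proposition}\label{prop:red}
Fix $h\geq2$, let $k=h+1$ and $\theta=1/(54hk)$, and fix a positive multiple $K$ of $k$. From an $h$-uniform hypergraph $G$ with $n$ vertices one can construct, in time $n^{hk}(\log n)^{O(1)}$, a $k$-partite $k$-uniform hypergraph $\G$ with $O(n^h)$ vertices, divided into a constant number of groups, such that:
\begin{enumerate}[(a)]
\item $G$ has a $K$-hyperclique iff some maximal independent set of $\G$ meets every group.
\item Only $O(n^{K-\theta K/\log K})$ maximal independent sets of $\G$ miss some group.
\end{enumerate}
The hidden constant factors depend only on $h$ and $K$.
\end{proposition}

The point is that the exponent in the size of $\G$ does not depend on $K$, while the saving over $n^K$ in (b) grows with $K$. We first develop two tools.

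\subsection{Nets and their boxes}

Let $p$ be a prime. A {\em net} of dimension $d$ is a set $Y$ of $p^d$ points together with, for each {\em direction} in $\mathbb{F}_p$, a partition of $Y$ into $p^{d-1}$ {\em lines} of $p$ points each. Two distinct points must lie on at most one line, counting the lines of all directions.

For $h\geq3$ we use the plane $Y=\mathbb{F}_p^2$ with its non-vertical lines, the direction of a line being its slope. Here $d=2$.

For $h=2$ we need a net whose point-line incidence graph has no cycle of length at most 8. The bipartite graph $D(5,p)$ of Lazebnik and Ustimenko \cite{LU} has a copy of $\mathbb{F}_p^5$ on each side and girth at least 10, and each of its vertices has exactly one neighbor with any prescribed first coordinate. We take one side as the points and the other as the lines, the direction of a line being its first coordinate. Here $d=5$.

\begin{definition}
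Let $T$ be a set of directions. An $h$-tuple of points is {\em $T$-aligned} if its points are all equal, or all lie on one line with direction in $T$. A {\em $T$-box} is a tuple $(X_1,\ldots,X_h)$ of subsets of $Y$, its {\em sides}, such that every member of $X_1\times\cdots\times X_h$ is $T$-aligned. \bx
\end{definition}

\begin{lemma}\label{lem:box}
For every $T$ there is a family $\B_T$ of $T$-boxes such that every $T$-box is included, side by side, in a member of $\B_T$, and
\[
|\B_T|\leq
\begin{cases}
(2h+1)\,p^{d-1} & \text{if } |T|=1,\\
(2h+|T|)\,p^{d} & \text{in all cases.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Consider three kinds of $T$-boxes:
\begin{enumerate}[(i)]
\item One side is empty and the others are $Y$.
\item All sides equal the same line, with direction in $T$.
\item For some point $y$, one side consists of $y$ and all points on lines through $y$ with direction in $T$, and the other sides are $\{y\}$.
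\end{enumerate}
There are at most $h$, $|T|p^{d-1}$ and $hp^d$ of them, respectively. If $|T|=1$, each box of kind (iii) is included in one of kind (ii) and can be omitted. So it suffices to show that a $T$-box $(X_1,\ldots,X_h)$ with non-empty sides is included in a box of kind (ii) or (iii).

Let $h\geq3$. If all sides are the same singleton, we are done. Otherwise, after renumbering, there are distinct points $y\in X_1$ and $y'\in X_2$. They lie on a line $\ell$ with direction in $T$, and $X_3,\ldots,X_h\subseteq\ell$. If also $X_1,X_2\subseteq\ell$, we are in case (ii). Otherwise, by symmetry, there is $w\in X_1\smallsetminus\ell$. The line through $w$ and $y'$ includes $X_3,\ldots,X_h$ and meets $\ell$ only in $y'$. Hence $X_3=\cdots=X_h=\{y'\}$. Suppose $X_2$ has a point $w'\neq y'$. As $y'\in X_3$, the line through $w'$ and $y'$ includes $X_1$. It contains $y$ and $y'$, so it is $\ell$, but it also contains $w$. This is impossible. So $X_2=\{y'\}$, and we are in case (iii).

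Let $h=2$. If a side is a singleton, we are in case (iii). Otherwise take distinct $y,y'\in X_1$. If no line contained both, two distinct points of $X_2$ would give two different paths of length 4 from $y$ to $y'$ in the incidence graph, and so a cycle of length at most 8. Hence $y,y'$ lie on a line $\ell$. A point of $X_2$ outside $\ell$ would give a cycle of length 6, so $X_2\subseteq\ell$. Since $X_2$ has two points, the same argument gives $X_1\subseteq\ell$. Some pair in $X_1\times X_2$ has distinct points, so the direction of $\ell$ is in $T$, and we are in case (ii). \bx
\end{proof}

\begin{remark}
With no direction available, a box with non-empty sides records a point. With one direction it need only record a line, which saves a factor $p$. With two or more directions the saving is lost, because a box of kind (iii) records its point $y$ again. Such a box is obtained from boxes of kind (ii) by taking the union on one side and the intersection on the others. This is the merge of Theorem~\ref{thm:upper}. \bx
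\end{remark}

\subsection{Isolating a direction}

Call the elements of $[K]$ {\em positions}, and the $h$-subsets of $[K]$ {\em scopes}. Let $C$ be the set of scopes, $M=|C|$, and $\lambda=\lceil\log M\rceil+1$. Since $M\leq K^h$, we have $\lambda\leq 2h\log K$.

Let $\Omega$ be the set of pairs $\omega=(u,\varphi)$ with $u\in[\lambda]$ and $\varphi:C\to\{0,1\}^\lambda$. We call them {\em coordinates}. Their number depends only on $h$ and $K$. For each coordinate define
\[
W_\omega=\{c\in C~|~\text{the first $u$ bits of $\varphi(c)$ are } 0\}.
\]
The next lemma is the elementary form of isolation (cf. \cite{VV}).

\begin{lemma}\label{lem:iso}
For every non-empty $S\subseteq C$, at least $3|\Omega|/(16\lambda)$ coordinates $\omega$ satisfy $|W_\omega\cap S|=1$.
\end{lemma}

\begin{proof}
Take $u=\lceil\log|S|\rceil+1\leq\lambda$, and put $x=|S|2^{-u}$, so that $\frac14<x\leq\frac12$. The fraction of maps $\varphi$ with $|W_{(u,\varphi)}\cap S|=1$ is
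\[
x(1-2^{-u})^{|S|-1}\geq x(1-x)\geq 3/16.
\]
The coordinates with this $u$ form a fraction $1/\lambda$ of $\Omega$. \bx
\end{proof}

\subsection{The construction}

Let $p$ be the least prime with $p\geq M$ and $p^{d|\Omega|}\geq n$. By Bertrand's postulate,
\begin{equation}\label{eq:p}
p^{d|\Omega|}=O(n).
\end{equation}
Identify the scopes with distinct directions in $\mathbb{F}_p$. Identify the vertices of $G$ with distinct elements of $Y^\Omega$, and write $y[\omega]$ for the point of vertex $y$ at coordinate $\omega$.

Assign to each position $i$ a {\em type} $\tau(i)\in[k]$, with $K/k$ positions of each type. A scope $c$ has only $k-1$ positions, so some type does not occur in it. Let $\pi(c)$ be the least such type, and let $C_j=\{c\in C~|~\pi(c)=j\}$.

The {\em vertices} of $\G$ are the pairs $(c,\alpha)$, where $c$ is a scope and $\alpha$ is a bijection from $c$ onto an edge of $G$. We think of such a vertex as proposing the value $\alpha(i)$ for each position $i\in c$. The vertices with the same scope form a {\em group}. The part $V_j$ consists of the vertices with scope in $C_j$. Thus the vertices of $V_j$ propose nothing for positions of type $j$. Their role for those positions is to check the proposals made in the other $h$ parts.

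\begin{definition}\label{def:edge}
A tuple $((c_1,\alpha_1),\ldots,(c_k,\alpha_k))\in V_1\times\cdots\times V_k$ is an {\em edge} of $\G$ if there are a position $i$, of type $j$ say, and a coordinate $\omega$, such that $i\in c_l$ for all $l\neq j$, and the $h$-tuple $(\alpha_l(i)[\omega])_{l\neq j}$ is not $T$-aligned for $T=(W_\omega\cap C_j)\smallsetminus\{c_j\}$. \bx
\end{definition}

There are at most $Mn^h$ vertices and $O(n^{hk})$ tuples to test, so $\G$ can be built within the time stated in Proposition~\ref{prop:red}.

For a set $I$ of vertices, let $S(I)$ be the set of scopes whose groups $I$ misses. For a position $i$, a coordinate $\omega$ and $l\neq\tau(i)$, let
\[
X^{i,\omega}_l(I)=\{\alpha(i)[\omega]~|~(c,\alpha)\in I\cap V_l,\ i\in c\}.
\]
Let $X^{i,\omega}(I)$ be the tuple of these $h$ sets, indexed by $l\neq\tau(i)$. Finally, for $S\subseteq C$ put
\[
T^{i,\omega}(S)=W_\omega\cap C_{\tau(i)}\cap S.
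\]
The next lemma says that proposals may disagree only along directions that belong to missing scopes.

\begin{lemma}\label{lem:indep}
A set $I$ that meets all of $V_1,\ldots,V_k$ is independent iff $X^{i,\omega}(I)$ is a $T^{i,\omega}(S(I))$-box for all $i$ and $\omega$.
\end{lemma}

\begin{proof}
Write $S=S(I)$. The scopes of the vertices in $I\cap V_j$ form the non-empty set $C_j\smallsetminus S$. By Definition~\ref{def:edge}, $I$ is independent iff the following holds for all $i$ and $\omega$, with $j=\tau(i)$: every tuple in $\prod_{l\neq j}X^{i,\omega}_l(I)$ is $((W_\omega\cap C_j)\smallsetminus\{c\})$-aligned for every $c\in C_j\smallsetminus S$. A constant tuple always satisfies this. A non-constant tuple lies on at most one line. So it satisfies the condition iff it lies on a line with direction in
\[
\bigcap_{c\in C_j\smallsetminus S}\big((W_\omega\cap C_j)\smallsetminus\{c\}\big)=W_\omega\cap C_j\cap S,
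\]
which is $T^{i,\omega}(S)$. \bx
\end{proof}

\noindent{\em Proof of Proposition~\ref{prop:red}.} \ (a) Suppose $f:[K]\to V(G)$ enumerates a hyperclique. The set $\{(c,f|_c)~|~c\in C\}$ meets every group. It is independent, since all its proposals for a position coincide. Any maximal independent superset of it is as required.

Conversely, let $I$ be independent with $S(I)=\emptyset$. Take a position $i$ and $l\neq\tau(i)$. Form a scope from $i$ and one position of each of the $k-2$ types other than $\tau(i)$ and $l$. The only type absent from this scope is $l$, so it belongs to $C_l$. It follows that $I$ meets every part, and that all sides of every $X^{i,\omega}(I)$ are non-empty. By Lemma~\ref{lem:indep}, $X^{i,\omega}(I)$ is an $\emptyset$-box, so its sides are one and the same singleton. As this holds for every $\omega$, all vertices of $I$ whose scope contains $i$ propose the same value $f(i)$. Since $I$ meets every group, $f$ maps every scope bijectively onto an edge of $G$. Any two positions share a scope, so $f$ is injective, and its image is a $K$-hyperclique.

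\vspace{1mm}
\noindent (b) The complement of a part is independent. Hence at most $k$ maximal independent sets miss a whole part. Fix a non-empty $S\subseteq C$. We count the maximal independent sets $I$ that meet all parts and have $S(I)=S$.

By Lemmas~\ref{lem:indep} and~\ref{lem:box}, for all $i$ and $\omega$ we can choose a box $B^{i,\omega}\in\B_{T^{i,\omega}(S)}$ that includes $X^{i,\omega}(I)$. We index its sides by $l\neq\tau(i)$. Let $I'$ be the set of all vertices $(c,\alpha)$ such that
\[
c\notin S \quad\text{and}\quad \alpha(i)[\omega]\in B^{i,\omega}_{\pi(c)} \ \text{ for all } i\in c,\ \omega\in\Omega.
\]
This is well defined, because $\pi(c)\neq\tau(i)$ for $i\in c$. We have $I\subseteq I'$, so $I'$ meets all parts and $S(I')=S$. Each $X^{i,\omega}(I')$ is included in $B^{i,\omega}$, so $I'$ is independent by Lemma~\ref{lem:indep}. By maximality, $I=I'$. Thus $I$ is determined by $S$ and the chosen boxes, and the number of such sets $I$ is at most
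\begin{equation}\label{eq:prod}
\prod_{i\in[K]}\ \prod_{\omega\in\Omega}\big|\B_{T^{i,\omega}(S)}\big|.
\end{equation}

Choose $j$ with $S\cap C_j\neq\emptyset$, and apply Lemma~\ref{lem:iso} to this set. For each of the $K/k$ positions $i$ of type $j$, at least $3|\Omega|/(16\lambda)$ coordinates have $|T^{i,\omega}(S)|=1$. By Lemma~\ref{lem:box} and (\ref{eq:p}), the product (\ref{eq:prod}) is at most
\[
(2h+M)^{K|\Omega|}\; p^{\,dK|\Omega|-3K|\Omega|/(16k\lambda)}
=O\big(n^{K-3K/(16dk\lambda)}\big).
\]
Since $d\leq5$ and $\lambda\leq2h\log K$, we have
\[
\frac{3K}{16dk\lambda}\ \geq\ \frac{3K}{160\,hk\log K}\ \geq\ \frac{\theta K}{\log K}.
\]
Summing over the fewer than $2^M$ choices of $S$ proves (b). \bx

\section{Complexity Results}\label{sec:compl}

We now identify queries that can represent every $k$-partite $k$-uniform hypergraph.

\begin{definition}\label{def:claw}
A {\em $k$-claw} in a self-join-free BCQ consists of distinct atoms $g_1,\ldots,g_k$, variables $x_1,\ldots,x_k$, and a non-empty set $U$ of further atoms, such that:
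\begin{enumerate}[(a)]
\item Each $x_j$ occurs in $g_j$ and in some atom of $U$, but in no $g_l$ with $l\neq j$.
\item $U$ is connected, where two atoms are adjacent if they share a variable that occurs in none of $g_1,\ldots,g_k$. \bx
\end{enumerate}
\end{definition}

\begin{example}
Query (\ref{eq:star}) has a 4-claw, with $g_j=A_j(x_j)$ and with $U$ formed by the $E$-atom. Large arities are not needed. The query $\exists z\bar{x}\bigwedge_{j=1}^4(R_j(z,x_j)\wedge A_j(x_j))$ also has a 4-claw, with $U$ formed by the four $R_j$-atoms. \bx
\end{example}

\begin{lemma}\label{lem:rep}
Let $\Q$ be a self-join-free BCQ with a $k$-claw, and let $\G$ be a $k$-partite $k$-uniform hypergraph with $N$ edges. One can construct, in near-linear time, instances $D,D'$ with $O(N+1)$ tuples, and a tuple $t$, such that both $\HS(D,\Q)$ and $\Cont(D',\Q,t)$ are, up to renaming, the family of minimal hitting-sets of $\G$. In both instances, each relation is entirely endogenous or entirely exogenous.
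\end{lemma}

\begin{proof}
For an edge $e=(v_1,\ldots,v_k)$, let $\nu_e$ be the valuation that sends $x_j$ to $v_j$, the other variables of $g_1,\ldots,g_k$ to a fixed constant, and all remaining variables to a constant naming $e$. Let $D$ consist of the tuples $\nu_e(g)$, for all edges $e$ and atoms $g$. The relations of $g_1,\ldots,g_k$ are endogenous, and the others exogenous. By Definition~\ref{def:claw}(a), the tuple $\nu_e(g_j)$ and the vertex $v_j$ determine each other, and we identify them.

Each $\nu_e$ is a match whose endogenous tuples form $e$. Conversely, let $\mu$ be any match. There are no self-joins, so on the variables of each $g\in U$ the match $\mu$ agrees with $\nu_{e(g)}$ for some edge $e(g)$. Adjacent atoms of $U$ share a variable whose value names that edge. By Definition~\ref{def:claw}(b), all the $e(g)$ are therefore one edge $e=(v_1,\ldots,v_k)$. Each $x_j$ occurs in $U$, so $\mu(x_j)=v_j$, and the endogenous tuples used by $\mu$ form $e$.

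Hence $\G(D,\Q)$ and $\G$ have the same edges, and so the same minimal hitting-sets. To obtain $D'$, first add to $\G$ one edge made of $k$ new vertices, and let $t$ be one of them. The minimal contingency sets for $t$ are then the minimal hitting-sets of the original edges. \bx
\end{proof}

\begin{theorem}\label{thm:lower}
Let $h\geq3$ and assume $\HC_h$. There is $\gamma>0$, depending only on $h$, such that the following holds for every self-join-free BCQ $\Q$ with an $(h+1)$-claw and every integer $a\geq2$. Neither $\Cont(D,\Q,t)$ nor $\HS(D,\Q)$ can be listed in total time
\[
O\big(|D|^{a}\,(m+1)^{1+\gamma/\log a}\big),
\]
even if each relation is entirely endogenous or entirely exogenous.

In particular, under $\HC_3$, no self-join-free BCQ with a 4-claw admits polynomial delay, or total time $|D|^{O(1)}(m+1)^{1+o(1)}$, for either problem.
\end{theorem}

\begin{proof}
Let $k$ and $\theta$ be as in Proposition~\ref{prop:red}. Fix an integer $b\geq2$ with $\theta\,2^{b-2}\geq4h(b+k)$, and put $\gamma=\theta/(2(b+k))$. Suppose there is an algorithm with the stated running time. Set
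\[
\varepsilon=\gamma/\log a,\qquad K=ka^b,\qquad s=\theta K/\log K.
\]
From $\log K\leq(b+k)\log a\leq(b+k)a$ we obtain
\begin{equation}\label{eq:params}
\varepsilon K\leq \frac{s}{2} \qquad\text{and}\qquad \frac{s}{2}\geq\frac{\theta k a^{b-1}}{2(b+k)}\geq 2hka.
\end{equation}

Given an $h$-uniform hypergraph $G$ with $n$ vertices, build $\G$ by Proposition~\ref{prop:red}, and then an instance with $O(n^{hk})$ tuples by Lemma~\ref{lem:rep}. Let $m_0=O(n^{K-s})$ be the bound in Proposition~\ref{prop:red}(b). Run the algorithm, and stop it if it outputs more than $m_0$ sets or exceeds its time bound for $m=m_0$.

If it is stopped, then $\G$ has more than $m_0$ maximal independent sets. One of them meets every group, so $G$ has a $K$-hyperclique. If it halts by itself, we inspect the complements of its at most $m_0$ outputs, and decide by Proposition~\ref{prop:red}(a).

The time allowed for the run dominates both the construction and the inspection. By (\ref{eq:params}), its exponent in $n$ is
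\[
hka+(K-s)(1+\varepsilon)\ \leq\ K+hka-s/2\ \leq\ K-hka.
\]
This contradicts $\HC_h$. \bx
\end{proof}

\subsection{Tree-shaped queries}

The {\em incidence graph} of a BCQ joins each atom to its variables. The query is {\em tree-shaped}, or Berge-acyclic, if this graph is a forest. Its {\em skeleton} is obtained by first deleting the variables that occur in only one atom, and then the atoms left with at most one variable. The {\em number of branches} of the query is the largest number of leaves in a component of the skeleton. For example, query (\ref{eq:star}) has four branches, and the query in Example~\ref{ex:one} has three.

\begin{corollary}\label{cor:tree}
Let $\Q$ be a tree-shaped self-join-free BCQ.
\begin{enumerate}[(a)]
\item If $\Q$ has at most two branches, its minimal contingency sets, endogenous repairs and minimal diagnoses can be listed with polynomial delay.
\item If $\Q$ has at least $k\geq3$ branches, it has a $k$-claw. Hence, under $\HC_3$, with four or more branches none of the three can be listed with polynomial delay.
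\end{enumerate}
\end{corollary}

\begin{proof}
Every atom of the skeleton has degree at least two, so all leaves are variables.

(a) Each component is a path, possibly a single variable. Traverse the paths one after another. List each skeleton atom when it is reached and, at each variable, list the deleted atoms that contain it. Put any remaining atoms at the end. This order shows that $\Q$ is linear, and Proposition~\ref{prop:linear} applies.

(b) Let $x_1,\ldots,x_k$ be leaves of one component, and let $U$ be the set of atoms of that component. Each $x_j$ occurs in at least two atoms, only one of which is in the skeleton. So it occurs in a deleted atom $g_j$, whose other variables occur in no other atom. Removing the leaves $x_1,\ldots,x_k$ keeps the component connected, so we have a $k$-claw. Theorem~\ref{thm:lower} gives the last claim. \bx
\end{proof}

\section{Discussion and Conclusions}\label{sec:disc}

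\subsection{Three branches}\label{sec:three}

Proposition~\ref{prop:red} also holds for $h=2$. By the argument for Theorem~\ref{thm:lower}, polynomial delay for any query with a 3-claw would detect $K$-cliques in graphs in time $n^{K-\Omega(K/\log K)}$, for large $K$. This contradicts nothing, because fast matrix multiplication already does better \cite{NP}. It is conjectured that ``combinatorial'' algorithms cannot save a polynomial factor over $n^K$ (see \cite{ABV}), and our reduction uses no matrix multiplication. This is evidence that, among tree-shaped self-join-free queries, only the linear ones have combinatorial algorithms with polynomial delay. The notion of a combinatorial algorithm is informal, so we do not state this as a theorem.

\subsection{Maximal boxes in relations}

The maximal Cartesian products included in a relation $R\subseteq V_1\times\cdots\times V_k$ are known as concepts for $k=2$, triadic concepts for $k=3$ \cite{LW}, and closed $k$-sets in data mining \cite{Cerf}. They are the maximal independent sets of the $k$-partite hypergraph formed by the tuples outside $R$. For $k=2$ they can be listed with polynomial delay \cite{JYP}. The proof of Theorem~\ref{thm:lower} shows that, under $\HC_3$, this fails for $k=4$.

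\subsection{Cyclic queries and exogenous tuples}

The triangle query $\exists xyz(R(x,y)\wedge S(y,z)\wedge T(z,x))$ is not linear and has no 3-claw. Theorem~\ref{thm:upper} applies to it, but we do not know whether it admits polynomial delay. Our algorithms cover ordinary subset repairs, whereas our lower bound stores the hypergraph in exogenous relations. It leaves open whether subset repairs under fixed denial constraints, with all tuples endogenous, can always be listed with polynomial delay.

\subsection{The exact exponent}

Theorem~\ref{thm:lower} excludes an exponent $1+\gamma/\log a$ of the output size when the exponent of the database size is $a$. Theorem~\ref{thm:upper} achieves exponent 2. It remains possible that every self-join-free query admits total time $|D|^{a(\varepsilon)}(m+1)^{1+\varepsilon}$ for every $\varepsilon>0$. For queries with a 4-claw, $\HC_3$ would then force $a(\varepsilon)\geq2^{\Omega(1/\varepsilon)}$.

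\vspace{2mm}
In summary, the correspondence established in \cite{BS} turns the listing of explanations for self-join-free queries into a hitting-set problem on partite hypergraphs. Partiteness keeps the dependence on the number of explanations at most quadratic for queries of any size. Under the hyperclique hypothesis it does not make that dependence linear, already for an acyclic query with five atoms.

\end{document}
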